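# The Price of Non-Stationarity in Spot-Checking Quantum Key Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum link whose noise varies in time holds more secrecy than its pooled data can certify. We determine how much of it can be extracted against coherent attacks when the variation is unknown. We treat spot-checking protocols with characterized measurements and a smooth, nondegenerate rate function, such as BB84, at negligible secrecy error and before the cost of error correction. Suppose the channel drifts with Hölder exponent $s\le1$ and tests are announced after transmission. The minimax loss of key over $N$ rounds is then $N^{\max\{2/3,\,1/(1+2s)\}+o(1)}$. For all $s>1/4$, a single rule has the same leading finite-size penalty, constant included, as the best rule designed for the true channel at the same test rate. If tests are announced on the fly, the loss becomes $N^{\max\{2/3,\,(1+2s)/(1+4s)\}+o(1)}$, so every proof that tolerates such announcements is polynomially suboptimal for $s<1/2$. For BB84 with stationary fading of known law we find the asymptotic rate under both timings, and show that the two can differ. The main tool is an entropy accumulation inequality whose tradeoff functions learn from tests that are never performed.

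## Introduction

The error rate of a satellite quantum key distribution (QKD) link changes during every pass, in a way that is only partly predictable. Mannalath, Zapatero, Tamaki and Curty [1] recently addressed one consequence of this. Their mixture-martingale bounds, unlike Kato's [2], remain accurate when the total counts differ from the design values.

A second consequence survives even with perfect bounds on total counts. The secrecy $r(q)$ of one round is a convex function of its test statistics $q$. Pooled counts certify $Nr(\bar q)$, where $\bar q$ is the average channel, whereas the individual rounds contain $\sum_i r(q_i)$. For BB84 with an error rate of 1% in half of the rounds and 9% in the others, the difference is 0.028 bits per round.

Both pooled and time-integrated rates appear in the satellite literature [3]. Certifying $K$ time blocks separately [4] recovers part of the difference, but multiplies the statistical penalty by $\sqrt K$. Time-dependent tradeoff functions reach the time-resolved rate asymptotically when the noise schedule is known [5]. Quantum probability estimation [6] and recent entropy accumulation theorems [7] allow these functions to be updated from past tests. Minimax limits are also known for detecting drift [8]. To our knowledge, none of these works determines the optimal key length when the variation is unknown.

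In this Article we find its optimal scaling for the class of spot-checking protocols defined below. Unknown drift of Hölder exponent above $1/4$ turns out to be free, in the sense that it does not change the leading finite-size term. Learning from past tests cannot achieve this. For any analysis that remains valid with on-the-fly announcements, the threshold is $1/2$.

Our method is to let a hypothetical forecaster test the key rounds one at a time, choosing each tradeoff function from the outcomes it has seen. We prove that its total score bounds the Rényi entropy of the real key. Alice and Bob cannot run this forecaster, but they can estimate its score from their sparse tests. Estimating this one number is much easier than tracking the channel.

## Results

### Setting

Logarithms are natural and lengths are in nats. In each of $N$ sifted rounds, Alice and Bob share a finite-dimensional system $Q_i$ supplied by Eve. Independently with probability $\gamma$, they apply a test POVM $\{M_t\}$ and record its outcome $Y_i=t$. Otherwise they apply a POVM $\{\Gamma_z\}$, which gives Alice a raw key symbol $Z_i$, and they record $Y_i=\perp$. Both outcome sets are finite.

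The record $Y^N$ becomes public in one of two ways.

- **Deferred announcements.** Eve prepares an arbitrary state $\rho_{Q^NE}$ and then learns $Y^N$.
- **Prompt (on-the-fly) announcements.** Eve keeps an arbitrary quantum memory and learns $Y^{i-1}$ before delivering $Q_i$.

A *rule* computes a length $\ell\in[0,N^2]$ from $Y^N$ and public coins, and the raw key is hashed to that length. The cap $N^2$ only excludes pathologies. Let $\delta$ be the trace distance from an ideal key, conditional on the record and coins. The rule is *$\varepsilon$-secret* if $\mathbb E\delta\le\varepsilon$ for every attack. As in Ref. [1], error-correction messages are encrypted with pre-shared key. That cost is not included in $\ell$. Throughout, $\varepsilon$ is negligible:

$$
\lambda:=\ln(1/\varepsilon),\qquad \lambda/\ln N\to\infty,\qquad \lambda=N^{o(1)} .
$$

The rate function is

$$
r(q):=\min\{H(Z|E)_\sigma:\ \operatorname{tr}(M_t\sigma_Q)=q(t)\text{ for all }t\}.
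$$

It is convex on the set of attainable $q$, because Eve can mix attacks. A *min-tradeoff function* is a real function $f(t)$ with $f\cdot q\le r(q)$ for all attainable $q$. Where $r$ is differentiable, its tangent plane gives one:

$$
f_p(t):=r(p)+\nabla r(p)\cdot(e_t-p),\qquad V(p):=\operatorname{Var}_{t\sim p}f_p(t),
$$

where $e_t$ is the point mass at $t$.

We fix a compact convex operating range $\mathcal P$ of distributions. It restricts the honest channel and places no restriction on Eve. Theorems 1–3 assume (A), and the lower bounds in Theorem 2 also use (B).

**(A)** On a neighborhood of $\mathcal P$ in the hyperplane $\sum_tq(t)=1$, every point is attainable and $r$ is $C^4$. On $\mathcal P$, both $r$ and $V$ are positive.

**(B)** Some interior point $p_0$ of $\mathcal P$ has a minimizing state $\sigma_Q$ and a traceless Hermitian $\Xi$, supported on the support of $\sigma_Q$, such that $v(t):=\operatorname{tr}(M_t\Xi)$ satisfies $v\cdot\nabla^2r(p_0)\,v>0$.

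In qubit BB84, $t$ indicates an $X$-basis error. At error rate $x$, the uncertainty relation [9] gives $r(x)\ge\ln2-h(x)$, where $h$ is the binary entropy. The Bell mixture $(1-x)\Phi^++x\Phi^-$ attains this value. Thus (A) and (B) hold for every compact interval of positive length in $(0,1/2)$, with $\Xi=\Phi^--\Phi^+$.

### Drifting channels

An honest channel is a sequence $q=(q_1,\dots,q_N)\in\mathcal P^N$, under which the test outcomes are independent with laws $q_i$. Write

$$
R:=\sum_i r(q_i),\qquad W:=\sum_iV(q_i).
$$

For $s\in(0,1]$ and a fixed $A>0$, let $\mathcal H_s$ be the set of channels with $|q_i-q_j|\le A(|i-j|/N)^s$ in Euclidean norm.

**Theorem 1.** *Let $\gamma=N^{-1/3+o(1)}$ and let announcements be deferred. For large $N$ there is an $\varepsilon$-secret rule, independent of $q$, $s$ and $A$, such that for each $s>1/4$, uniformly over $q\in\mathcal H_s$,*

$$
\mathbb E_q\ell\ \ge\ (1-\gamma)R-(1+o(1))\sqrt{2\lambda W/\gamma}. \tag{1}
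$$

*Conversely, for every $q\in\mathcal P^N$ and every $\varepsilon$-secret rule with the same $\gamma$, including one designed for $q$,*

$$
\mathbb E_q\ell\ \le\ (1-\gamma)R-(1-o(1))\sqrt{2\lambda W/\gamma}. \tag{2}
$$

This scale of $\gamma$ is the one at which the testing cost $\gamma R$ balances the statistical penalty. To treat rougher channels, define the minimax loss

$$
\Delta(s):=\inf_{\gamma,\ \varepsilon\text{-secret }\ell}\ \sup_{q\in\mathcal H_s}\ (R-\mathbb E_q\ell),
$$

separately for each timing.

**Theorem 2.** *Under (A) and (B), for every $s\in(0,1]$,*

$$
\Delta_{\rm deferred}(s)=N^{\max\left\{\frac23,\ \frac1{1+2s}\right\}+o(1)},\qquad
\Delta_{\rm prompt}(s)=N^{\max\left\{\frac23,\ \frac{1+2s}{1+4s}\right\}+o(1)} .
$$

Theorems 1 and 2 are proved in Supplemental Material II–IV.

The first formula shows that Eq. (1) cannot hold on $\mathcal H_s$ for any $s<1/4$. The second exponent exceeds the first for every $s<1/2$. At $s=1/3$, for example, they are $2/3$ and $5/7$.

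The prompt lower bound applies to every security proof that remains valid under prompt announcements, even if the implementation defers them. Round-by-round entropy accumulation is of this kind [7], and tolerance of announcements is a known feature of martingale proofs [10].

### Fast fading

Now let $(q_i)_{i\in\mathbb Z}$ be a stationary $\mathcal P$-valued process of known law. Given the process, let $T_i\sim q_i$ independently, and let $Y_i$ reveal $T_i$ with probability $\gamma$. Set

$$
\pi_\gamma:=\mathbb E[q_0\mid Y_{-1},Y_{-2},\dots],\qquad \pi_1:=\mathbb E[q_0\mid T_{-1},T_{-2},\dots].
$$

For each timing, let $\mathsf C$ be the supremum of $\liminf_N\mathbb E\ell/N$ over fixed $\gamma\in(0,1)$ and $\varepsilon$-secret rules.

**Theorem 3.** *We have*

$$
\mathsf C_{\rm prompt}=\sup_{0<\gamma<1}(1-\gamma)\,\mathbb E\,r(\pi_\gamma),\qquad \mathsf C_{\rm deferred}\ge\mathbb E\,r(\pi_1).
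$$

*For BB84 the second relation is an equality, and $\mathsf C_{\rm deferred}=\ln2-\bar H$, where $\bar H$ is the entropy rate of $(T_i)$. If, in addition, $q_i$ is a function of the state of a finite irreducible aperiodic Markov chain and the $T_i$ are not independent, then $\mathsf C_{\rm prompt}<\mathsf C_{\rm deferred}$.*

The proof is in Supplemental Material V. The expression $\ln2-\bar H$ is familiar as the quantum capacity of trusted dephasing channels with memory [11]. Here it is certified against an arbitrary attack.

### Virtual tests

A *forecaster* on $n$ rounds assigns a min-tradeoff function $f_i(\cdot\,|t^{i-1})$ to each round $i$ and history $t^{i-1}$. Its score is $F(t^n):=\sum_if_i(t_i|t^{i-1})$. Let $H_\alpha$ denote the sandwiched conditional Rényi entropy.

**Proposition 1.** *There are $\beta_0\in(0,1]$ and $c_0>0$, depending only on the size of the key alphabet, with the following property. Let $\rho_{Q^nE}$ be any finite-dimensional state. Let $Z^n$ result from applying the key POVM to every round, and let $T^n$ result from applying the test POVM instead. For every forecaster and $0<\beta\le\beta_0$,*

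$$
H_{1+\beta}(Z^n|E)\ \ge\ -\frac1\beta\ln\mathbb E\,e^{-\beta F(T^n)}-c_0n\beta. \tag{3}
$$

The proof is in Supplemental Material I. For BB84, Eq. (3) plays the role of the uncertainty relation for smooth entropies [12]. It holds, however, for any two POVMs and with the optimal function $r$. In Refs. [6,7], tradeoff functions adapt to data that the protocol produces. In Eq. (3) they adapt to outcomes that generally cannot coexist with the key.

Our rule divides the pass into short blocks. In each block the forecaster learns the local statistics at a cost of $O(\ln N)$ nats. Its score is estimated by a Taylor expansion and a U-statistic, a device borrowed from the estimation of integral functionals, where smoothness $1/4$ is also critical [13]. The estimation errors of different blocks add in quadrature, so the security parameter is paid only once.

## Discussion

The two lower bounds in Theorem 2 come from different attacks. With prompt announcements, Eve forecasts the channel from the public tests and implements her forecast. The record looks honest, and any structure that cannot be predicted from it contributes no secrecy. With deferred announcements she cannot do this. She can still hold the possible drifts in superposition, which removes about $N^{1/(1+2s)}$ nats. Above $s=1/4$ this is smaller than the usual cost of testing.

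Theorems 1–3 are asymptotic. We have not optimized the lower-order constants or simulated a link. The model has a uniform test probability and no further announcements in key rounds. Loss is covered when detection is a filter independent of the test choice, by conditioning on the detected rounds. The asymmetric passive receiver of Ref. [1] is not of this form.

Extending the results to that receiver remains open. So do the leading constant at $s=1/4$ and the exact value of $\mathsf C_{\rm deferred}$ beyond BB84.

## Supplemental Material I: Entropy accumulation from virtual tests

Below, $N$ is large and $C,c$ are positive constants that may change between lines. They depend on the protocol and $\mathcal P$, and in estimates involving $\mathcal H_s$ also on $s$ and $A$. Key lengths are rounded down to whole bits and replaced by zero if negative.

Put $\alpha=1+\beta$ and $a=\beta/\alpha$. With inverses taken on supports, define

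$$
\Psi(\omega\|\omega'):=\operatorname{tr}\big[(\omega'^{-a/2}\omega\,\omega'^{-a/2})^\alpha\big],\qquad
H_\alpha(Z|E):=-\beta^{-1}\ln\Psi(\rho_{ZE}\|\mathbb 1\otimes\rho_E).
$$

Maximizing the last expression over states in place of $\rho_E$ gives $H^\uparrow_\alpha\ge H_\alpha$. We use three known facts.

- **(F1)** $\Psi$ is jointly convex [14]. It is also homogeneous of degree one, and hence subadditive.
- **(F2)** $H_\alpha(Z|E)\ge H(Z|E)-c_0\beta$ for $0<\beta\le\beta_0$, with constants depending only on the key alphabet [15, Lemma B.9].
- **(F3)** For $\alpha\in(1,2]$, two-universal hashing to $\ell$ nats gives trace distance at most $e^{a(\ell-H_\alpha^\uparrow(Z|E))}$ [16, Theorem 8].

**Lemma S1.** *Let $f$ be a min-tradeoff function, $\tilde f:=f-c_0\beta$, and $X_{QB}\ge0$. Put $X_{ZB}:=\sum_z|z\rangle\langle z|\otimes\operatorname{tr}_Q(\Gamma_zX)$ and $X_t:=\operatorname{tr}_Q(M_tX)$. Then, in Schatten norm,*

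$$
\|X_{ZB}\|_\alpha\le\Big\|\sum_te^{-a\tilde f(t)}X_t\Big\|_\alpha .
$$

*Proof.* Assume $X\ne0$ and let $m:=\operatorname{tr}X_B^\alpha$. As in the chain rule of Ref. [15], consider the tilted state $\nu_{QB}:=X_B^{\beta/2}XX_B^{\beta/2}/m$. It satisfies

$$
\nu_B=X_B^\alpha/m,\qquad \nu_B^{-a/2}\nu_{ZB}\nu_B^{-a/2}=m^{-1/\alpha}X_{ZB},
$$

and its test distribution is $\nu(t)=\operatorname{tr}(X_B^\beta X_t)/m$. By (F2), $H_\alpha(Z|B)_\nu\ge\sum_t\nu(t)\tilde f(t)$. Jensen's inequality then gives

$$
\|X_{ZB}\|_\alpha=m^{1/\alpha}e^{-aH_\alpha(Z|B)_\nu}
\le m^{1/\alpha}\sum_t\nu(t)e^{-a\tilde f(t)}
=m^{-a}\operatorname{tr}\Big[X_B^\beta\sum_te^{-a\tilde f(t)}X_t\Big].
$$

Since $\|X_B^\beta\|_{1/a}=m^a$, Hölder's inequality with exponents $1/a$ and $\alpha$ finishes the proof. ∎

*Proof of Proposition 1.* For unnormalized $\rho$, let $\Psi_n(\rho):=\Psi(\rho_{Z^nE}\|\mathbb 1\otimes\rho_E)$, so that $\Psi_0(\rho)=\operatorname{tr}\rho$. Let $\rho^t:=\operatorname{tr}_{Q_1}(M_t\rho)$.

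Apply Lemma S1 with $B=Z_2\cdots Z_nE$ and $X=\rho_E^{-a/2}\rho_{Q_1B}\rho_E^{-a/2}$. Since $\rho_E=\sum_t\rho_E^t$, the lemma and (F1) give

$$
\Psi_n(\rho)\le\Psi\Big(\sum_te^{-a\tilde f_1(t)}\rho^t_B\,\Big\|\,\sum_t\mathbb 1\otimes\rho_E^t\Big)
\le\sum_te^{-\beta\tilde f_1(t)}\,\Psi_{n-1}(\rho^t).
$$

Repeat this step on each $\rho^t$ with the function $f_2(\cdot|t)$, and continue through all rounds. The result is $\Psi_n(\rho)\le e^{c_0n\beta^2}\mathbb Ee^{-\beta F(T^n)}$, which is Eq. (3). ∎

For deferred announcements, consider the virtual experiment that tests every round. It produces a string $T^N$ that is *independent of the test positions and the public coins*. The public data $\Omega$, consisting of the record and the coins, have the same law as in the real experiment.

**Corollary S1.** *Let $\beta\le\beta_0$ be determined by a part $\Omega_0$ of $\Omega$. Let $F$ be the score of a forecaster on the key rounds, where the forecaster and the order of the rounds may depend on $\Omega$. Suppose that $G=G(\Omega)$ satisfies*

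$$
\mathbb E\big[e^{\beta(G-F)}\mid\Omega_0,T^N\big]\le1 . \tag{S1}
$$

*Then a rule is $\varepsilon$-secret under deferred announcements if $\ell\le G-c_0N\beta-\lambda/a$ whenever $\ell>0$.*

*Proof.* Apply Proposition 1 and (F3) to the state conditioned on $\Omega$. This gives

$$
\delta\le\varepsilon\,\big(\mathbb E[e^{\beta(G-F)}\mid\Omega]\big)^{1/\alpha},
$$

which also holds when $\ell=0$. By concavity of $y\mapsto y^{1/\alpha}$ and Eq. (S1), $\mathbb E[\delta\mid\Omega_0]\le\varepsilon$. ∎

## Supplemental Material II: The universal rule

### Construction

Let $K$ be an integer, $L:=N/K$ and $\eta:=(\ln N)^{-1/4}$. Assume that, for some fixed $\iota>0$,

$$
\gamma\le N^{-\iota},\qquad \gamma L\ge\ln^2N,\qquad L\sqrt{\lambda\gamma/N}\le N^{-\iota}. \tag{S2}
$$

Choose $\varrho>0$ so that the closed $\varrho$-neighborhood of $\mathcal P$ lies in the neighborhood of (A). Let $f_{\max}$ bound $|f_u(t)|$ for $u$ in this set. For $p\in\mathcal P$, let $g_p(x)$ be the cubic Taylor polynomial of $r$ at $p$, minus $C_0|x-p|^4$. For a sufficiently large constant $C_0$, every distribution $x$ satisfies

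$$
\begin{aligned}
g_p(x)&\le r(x)-|x-p|^4&&\text{if }|x-p|\le\varrho,\\
g_p(x)&\le-f_{\max}-1&&\text{if }|x-p|>\varrho,\\
g_p(x)&\ge r(x)-C|x-p|^4&&\text{if }x\in\mathcal P .
\end{aligned} \tag{S3}
$$

Using $\sum_tx(t)=1$, write $g_p(x)=\sum\kappa_p(t_1,\dots,t_4)\,x(t_1)\cdots x(t_4)$ with a uniformly bounded kernel $\kappa_p$. For a string of length $j\ge4$ with empirical distribution $x$, the average of $\kappa_p$ over quadruples of distinct positions is $g_p(x)+O(1/j)$. Indeed, only a fraction $O(1/j)$ of all quadruples repeat a position.

The rule is as follows.

1. Divide the rounds into $K$ consecutive blocks of length $\lfloor L\rfloor$ or $\lceil L\rceil$. In each block, list the tests in random order, followed by the key rounds in random order. Call the first test the *pilot*.
2. Let $n_b$ and $k_b$ count the non-pilot rounds and non-pilot tests of block $b$. Set $\ell=0$ unless every block has a pilot and $|k_b-\gamma n_b|\le\eta\gamma n_b$.
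3. Form consecutive groups of between $J$ and $2J$ blocks, where $J:=\lfloor K^{1/3}\rfloor$. Let $p_b$ be the point of $\mathcal P$ nearest to the empirical distribution of the pilots in the group of $b$. Put $\hat W:=\sum_bn_bV(p_b)$.
4. Let $U_b$ be the average of $\kappa_{p_b}$ over quadruples of distinct non-pilot tests in block $b$. With a constant $C_2$ fixed below, output

$$
\ell=\sum_b(n_b-k_b)U_b-C_2K\ln N-(1+C_2\eta)\sqrt{2\lambda\hat W/\gamma}. \tag{S4}
$$

### Secrecy

Let $\Omega_0$ consist of the numbers of tests in the blocks and the positions and outcomes of the pilots. The abort in step 2 is determined by $\Omega_0$, and in that case we take $G=-\infty$. Otherwise set $\beta:=\sqrt{2\lambda\gamma/\hat W}$. Since $\hat W\asymp N$, Eq. (S2) gives

$$
\beta/\gamma\le\beta L\le CN^{-\iota}. \tag{S5}
$$

Given $\Omega_0$ and $T^N$, the non-pilot rounds of each block are listed in uniformly random order, independently across blocks.

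Fix a block and drop its index. Let $t_1,\dots,t_n$ be its outcomes in the listed order, so that the first $k$ are real tests. Let $m_j$ be the empirical distribution of $t_1,\dots,t_j$. Then $x:=m_n$ is fixed by the conditioning. Let $u_j$ be the projection of $m_j$ onto the ball of radius $\varrho$ about $p$. The forecaster uses $f_{u_j}$ in position $j+1$, so its score on the block is

$$
F_b:=\sum_{j=k}^{n-1}f_{u_j}(t_{j+1}).
$$

**Lemma S2.** *Let $S:=(n-k)U-F_b$. There is a constant $C_1$ such that, for every $x$, the expectation over the order satisfies*

$$
\ln\mathbb Ee^{\beta S}\le C_1\beta\ln N+(1+C_1\eta)\frac{\beta^2nV(p)}{2\gamma}.
$$

*Proof.* We have $|S|\le Cn$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ and Eq. (S5) give

$$
\ln\mathbb Ee^{\beta S}\le\beta\,\mathbb ES+\tfrac12(1+C\eta)\beta^2\operatorname{Var}S. \tag{S6}
$$

Also, $\mathbb EU=g_p(x)+O(1/n)$.

If $|x-p|>\varrho$, Eq. (S3) gives $\mathbb ES\le-n/2$. Since $\beta^2\operatorname{Var}S=o(\beta n)$, the right side of Eq. (S6) is negative. We may therefore assume $|x-p|\le\varrho$, which implies $|u_j-x|\le|m_j-x|$.

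*Mean.* Put $\psi_j:=f_{u_j}-f_x$. Smoothness gives $|\psi_j|\le C|m_j-x|$ and

$$
\psi_j\cdot x=f_{u_j}\cdot x-r(x)\ge-C|m_j-x|^2 .
$$

Given the first $j$ outcomes, $t_{j+1}$ has law $x-\frac j{n-j}(m_j-x)$. Sampling without replacement gives $\mathbb E|m_j-x|^2\le\frac{n-j}{j(n-1)}$. Hence

$$
\mathbb E\psi_j(t_{j+1})\ge-C\frac n{n-j}\,\mathbb E|m_j-x|^2\ge-\frac Cj .
$$

Since $\mathbb Ef_x(t_{j+1})=r(x)$, summation yields $\mathbb EF_b\ge(n-k)r(x)-C\ln N$. By Eq. (S3),

$$
\mathbb ES\le-\tfrac n2|x-p|^4+C\ln N. \tag{S7}
$$

*Variance.* The sum $\sum_{j\ge k}f_x(t_{j+1})$ has standard deviation at most $C\sqrt n$. The sum $\sum_{j\ge k}\psi_j(t_{j+1})$ has $L^2$ norm at most $\sum_jCj^{-1/2}\le C\sqrt n$. Thus $F_b$ has standard deviation at most $C\sqrt n$.

Next, $\nabla g_p(x)=\nabla r(p)+O(|x-p|)$, so

$$
U=g_p(x)+f_p\cdot(m_k-x)+O\big(|x-p|\,|m_k-x|+|m_k-x|^2+1/k\big).
$$

The linear term has variance at most $(V(p)+C|x-p|)/k$. Hoeffding's inequality for sampling without replacement [17] gives $\mathbb E|m_k-x|^4\le C/k^2$. As $V$ is bounded below on $\mathcal P$,

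$$
\sqrt{\operatorname{Var}S}\le\frac n{\sqrt k}\Big(\sqrt{V(p)}+C|x-p|+Ck^{-1/2}+C\sqrt{k/n}\Big).
$$

The last two terms in parentheses are $O(\eta)$, and $k\ge(1-\eta)\gamma n$. Using $y\le\eta+y^4/\eta^3$ for $y\ge0$, we obtain

$$
\operatorname{Var}S\le\frac n\gamma\Big(V(p)+C\eta+C\eta^{-3}|x-p|^4\Big).
$$

Insert this and Eq. (S7) into Eq. (S6). By Eq. (S5), $\beta/(\gamma\eta^3)\to0$, so the total coefficient of $|x-p|^4$ is negative. The lemma follows. ∎

By independence across blocks, Eq. (S1) holds with $F=\sum_bF_b$ and

$$
G=\sum_b(n_b-k_b)U_b-C_1K\ln N-(1+C_1\eta)\frac{\beta\hat W}{2\gamma}.
$$

Our choice of $\beta$ gives $\beta\hat W/(2\gamma)=\lambda/\beta=\frac12\sqrt{2\lambda\hat W/\gamma}$. Moreover, $\lambda/a=\lambda/\beta+\lambda$ and $c_0N\beta+\lambda=O(\gamma+\beta)\,\lambda/\beta$. Corollary S1 therefore shows that the rule (S4) is $\varepsilon$-secret once $C_2$ is large enough. No property of the channel has been used.

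### Expected length

**Proposition S1.** *Under Eq. (S2), uniformly over $q\in\mathcal H_s$,*

$$
\mathbb E_q\ell\ge(1-\gamma)R-(1+o(1))\sqrt{2\lambda W/\gamma}-C\big(K\ln N+NK^{-2s}+NK^{-2/3}\big).
$$

*Proof.* By the Chernoff bound, step 2 aborts with probability at most $2Ke^{-c\eta^2\ln^2N}=o(N^{-2})$. Condition on any test counts that pass this step. The pilots are then independent, each at a uniform position in its block. For a round $i$ in block $b$,

$$
\mathbb E|p_b-q_i|^4\le C\big(J^{-2}+(J/K)^{4s}\big)\le C\big(K^{-2/3}+K^{-2s}\big). \tag{S8}
$$

Equation (S2) forces $K\to\infty$, and $V$ is Lipschitz. Hence $\mathbb E\hat W\le(1+o(1))W$, and Jensen's inequality bounds the square root in Eq. (S4).

Let $\bar q_b\in\mathcal P$ be the average of $q_i$ over the non-pilot rounds of block $b$. Counting quadruples as before gives $\mathbb E[U_b\mid\Omega_0]=g_{p_b}(\bar q_b)+O(1/L)$. In a Taylor expansion about $\bar q_b$, the linear terms cancel on averaging. So $r(\bar q_b)$ is within $C(K^{-2s}+1/L)$ of the block average $\bar r_b$ of $r(q_i)$. Equations (S3) and (S8) now give

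$$
\mathbb EU_b\ge\bar r_b-C\big(1/L+K^{-2s}+K^{-2/3}\big),
$$

whatever the test counts. Finally, $n_b-k_b$ is the number of key rounds in block $b$, whose unconditional mean is $1-\gamma$ times the block length. Summing over blocks proves the claim. ∎

*Proof of Eq. (1).* Take

$$
K=\big\lfloor\min\{\gamma N,\sqrt{N/\gamma}\}/\ln^2N\big\rfloor=N^{2/3+o(1)} .
$$

Then Eq. (S2) holds and $K\ln N=o(\sqrt{N/\gamma})$. The other two error terms are $N^{1-4s/3+o(1)}$ and $N^{5/9+o(1)}$. Both are $o(\sqrt{N/\gamma})$ when $s>1/4$. ∎

*Deferred upper bound in Theorem 2.* For $s>1/4$, use Eq. (1). For $s\le1/4$, take $K=\lfloor N^{1/(1+2s)}\rfloor$ and $\gamma=K\ln^2N/N$, which satisfy Eq. (S2). The statistical penalty is $N^{1+o(1)}K^{-1/2}$, and $NK^{-1/2}\le NK^{-2s}\asymp K$. Thus $\gamma R$ and all other losses in Proposition S1 are at most $KN^{o(1)}$. ∎

## Supplemental Material III: Rules for prompt announcements

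We use the weighted entropy accumulation theorem of Ref. [7, Sec. 4], without marginal constraints.

**(F4)** Let $\mathcal M_i:E_{i-1}\to Z_iY_iE_i$ be channels with $Y_i$ classical, and let $G_i(y_i|y^{i-1})$ be real functions. Suppose that for every $i$, every $y^{i-1}$ and every input state with a reference system $\tilde E$, the output satisfies

$$
\sum_y\mathbb P(y)\exp\!\big(a[G_i(y|y^{i-1})-H_\alpha^\uparrow(Z_i|E_i\tilde E)_y]\big)\le e^{\xi}.
$$

Then the output of $\mathcal M_N\circ\dots\circ\mathcal M_1$ satisfies

$$
\mathbb E\exp\!\Big(a\Big[\sum_iG_i-H_\alpha^\uparrow(Z^N|E_N)_{Y^N}\Big]\Big)\le e^{N\xi}.
$$

**Lemma S3.** *Let $\gamma N\ge\lambda$, and let $\hat q_i\in\mathcal P$ be any function of $Y^{i-1}$. There is a rule, $\varepsilon$-secret under prompt announcements, such that on every deterministic or random honest channel,*

$$
\mathbb E\ell\ge(1-\gamma)\sum_i\mathbb E[f_{\hat q_i}\cdot q_i]-C\sqrt{\lambda N/\gamma}.
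$$

*Proof.* Let $\mathcal M_i$ consist of Eve's operation followed by the measurement of round $i$. It places a copy of $Y_i$ in $E_i$ and sets $Z_i$ to a constant in test rounds. Put

$$
G_i(\perp)=0,\qquad G_i(t)=\frac{1-\gamma}{\gamma}f_{\hat q_i}(t),\qquad a=\sqrt{\lambda\gamma/N}\le\gamma .
$$

If the measured system has test distribution $x$, then by (F2) the sum in (F4) is at most

$$
(1-\gamma)e^{-a(f_{\hat q_i}\cdot x-c_0\beta)}+\gamma\sum_tx(t)e^{aG_i(t)}\le1+Ca^2/\gamma ,
$$

because the terms linear in $f_{\hat q_i}$ cancel. By (F3) and (F4), the rule $\ell=\sum_iG_i-CaN/\gamma-\lambda/a$ is $\varepsilon$-secret. Taking its expectation gives the claim. ∎

*Prompt upper bound in Theorem 2.* Since $\mathcal H_s\subset\mathcal H_{1/2}$ for $s>1/2$, assume $s\le1/2$. Take $K=N^{1/(1+4s)}$, $\gamma=K^{-2s}$ and $L=\lfloor N/K\rfloor$.

For $i>L$, let $\hat q_i$ be the projection onto $\mathcal P$ of $(\gamma L)^{-1}\sum_je_{Y_j}$, summed over the tests among the preceding $L$ rounds. Choose the first $L$ forecasts arbitrarily. For $i>L$,

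$$
r(q_i)-\mathbb E[f_{\hat q_i}\cdot q_i]\le C\,\mathbb E|\hat q_i-q_i|^2\le C\big((\gamma L)^{-1}+K^{-2s}\big).
$$

By Lemma S3, the total loss is at most

$$
C\big(\gamma N+\sqrt{\lambda N/\gamma}+K/\gamma+NK^{-2s}+L\big)\le N^{\frac{1+2s}{1+4s}+o(1)} .\qquad∎
$$

## Supplemental Material IV: Converse bounds

Fix an attack. Let $\mathcal K$ be the set of key rounds, and let $H_\Omega$ denote $H(Z_{\mathcal K}|E)$ conditioned on the public data. Hashing cannot increase this entropy, and an ideal key has entropy $\ell$. The continuity bound for conditional entropy [18, Lemma 2] therefore gives $\ell\le H_\Omega+2\delta\ell+2$. Since $\ell\le N^2$, every $\varepsilon$-secret rule obeys

$$
\ell\le H_\Omega+2N^2\delta+2,\qquad
\mathbb E\ell\le\mathbb EH_\Omega+3,\qquad
\mathbb P[\ell>H_\Omega+3]\le2N^2\varepsilon. \tag{S9}
$$

The law of $\ell$ depends only on the law of the record. We may thus use any attack that reproduces the honest record.

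### The statistical penalty

Eve can reproduce a channel $q$ by sending a minimizing state for each $q_i$ and keeping its purification. In that case $H_\Omega=\sum_{i\in\mathcal K}r(q_i)$.

For $\tau\to0$, define a second channel by $q_i'(t):=q_i(t)\big[1-\tau(f_{q_i}(t)-r(q_i))\big]$. By (A) it is attainable, and

$$
r(q_i')=r(q_i)-\tau V(q_i)+O(\tau^2).
$$

Let $\Lambda:=\ln(\mathbb P_q/\mathbb P_{q'})$ be the log-likelihood ratio of the record. Under $q$ it is a sum of independent terms, with mean $\frac12\gamma\tau^2W(1+O(\tau))$ and variance $O(\gamma\tau^2N)$.

Fix $\zeta\in(0,1)$ and suppose that $\tau\le\zeta\sqrt{2\lambda/(\gamma W)}$. Consider the event $\mathcal A:=\{\ell>\sum_{i\in\mathcal K}r(q'_i)+3\}$. Chebyshev's inequality and Eq. (S9) for the attack $q'$ give

$$
\mathbb P_q(\mathcal A)\le\mathbb P_q[\Lambda>\zeta\lambda]+2N^2e^{\zeta\lambda}\varepsilon\longrightarrow0 .
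$$

Outside $\mathcal A$, bound $\ell$ by the definition of $\mathcal A$. On $\mathcal A$, use the first inequality of Eq. (S9) for the attack $q$. This yields

$$
\mathbb E_q\ell\le(1-\gamma)R-(1-\gamma-o(1))\tau W+4. \tag{S10}
$$

Taking $\tau=\zeta\sqrt{2\lambda/(\gamma W)}$ and then $\zeta\uparrow1$ proves Eq. (2), and completes the proof of Theorem 1.

The same argument shows that the loss is at least $cN^{2/3}$ for every $\gamma$. If $\gamma\ge N^{-1/3}$, Eq. (S9) gives a loss of at least $\gamma R-3$. Otherwise, Eq. (S10) applies with $\tau=N^{-1/3}$. These attacks are available under both timings.

### A family of drifting channels

Take $K$ consecutive blocks of length $L=\lfloor N/K\rfloor$, with $K,L\to\infty$. If round $i$ is in position $j$ of its block, put $\phi_i:=\min\{j,L-j\}/L$. Put $\phi_i:=0$ on leftover rounds. For independent uniform signs $\theta_b$, and with $p_0,v$ from (B), define

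$$
q_i^\theta:=p_0+\theta_{b(i)}\,d\,\phi_i\,v,\qquad d:=c_1K^{-s}.
$$

The sequence $\theta_{b(i)}\phi_i$ changes by at most $\min\{1,|i-j|/L\}$ between rounds $i$ and $j$. Hence $q^\theta\in\mathcal H_s$ for a small constant $c_1$. Set

$$
w:=d^2\sum_{i\in\text{one block}}\phi_i^2\asymp NK^{-1-2s}.
$$

By (B), the function $y\mapsto r(p_0+yv)$ has second derivative at least $2c_2>0$ near zero. Therefore

$$
\mathbb E_\theta R\ge Nr(p_0)+c_2Kw. \tag{S11}
$$

It suffices to bound the loss averaged over $\theta$.

### Deferred announcements

Let Eve keep a purification of

$$
\rho:=\mathbb E_\theta\bigotimes_i\big(\sigma+\theta_{b(i)}d\phi_i\,\Xi\big),\qquad\sigma:=\sigma_Q .
$$

By (B), this is a state for small $d$. It reproduces the averaged record.

Discarding Eve's copy of the test outcomes cannot lower the conditional entropy, and neither can appending classical symbols to the key. So $\mathbb EH_\Omega\le H(Z^N|E)_\rho$, where now every round is measured with the key POVM.

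Let $\mathcal N(\omega):=\sum_z|z\rangle\langle z|\otimes\sqrt{\Gamma_z}\,\omega\sqrt{\Gamma_z}$. Since $E$ purifies $\rho$, we have $H(Z^N|E)=H(\mathcal N^{\otimes N}(\rho))-H(\rho)$. Likewise, $r(p_0)=H(\mathcal N(\sigma))-H(\sigma)$. Every one-round marginal of $\rho$ equals $\sigma$, so subadditivity gives

$$
H(Z^N|E)_\rho\le Nr(p_0)+D(\rho\|\sigma^{\otimes N}).
$$

Put $\chi:=\operatorname{tr}(\Xi^2\sigma^{-1})$, and let $\theta,\theta'$ be independent uniform signs. Bounding the relative entropy by the Petz divergence of order two, we find

$$
\begin{aligned}
D(\rho\|\sigma^{\otimes N})&\le\ln\operatorname{tr}\big[\rho^2(\sigma^{-1})^{\otimes N}\big]
=K\ln\mathbb E_{\theta,\theta'}\prod_{i\in\text{one block}}\big(1+\theta\theta'\chi d^2\phi_i^2\big)\\
&\le K\ln\cosh(\chi w)\le\tfrac12K\chi^2w^2 .
\end{aligned}
$$

By Eqs. (S9) and (S11), the average loss is at least $K(c_2w-\chi^2w^2/2)-3$. Choose $K=\lceil C_3N^{1/(1+2s)}\rceil$, with $C_3$ large enough that $w\le c_2/\chi^2$. Since $w$ remains bounded away from zero, the loss is at least $cN^{1/(1+2s)}$.

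### Prompt announcements

For any random honest channel, let $\hat q_i:=\mathbb E[q_i\mid Y^{i-1}]\in\mathcal P$. In round $i$, Eve sends a fresh minimizing state for $\hat q_i$ and keeps its purification. By induction on $i$, the record has exactly the honest law. Conditional on the record, the rounds are in a product state, so $H_\Omega=\sum_{i\in\mathcal K}r(\hat q_i)$. Equation (S9) gives

$$
\mathbb E\ell\le(1-\gamma)\sum_i\mathbb E\,r(\hat q_i)+3. \tag{S12}
$$

For the family $q^\theta$, strong convexity along $v$ then implies

$$
\mathbb E(R-\ell)\ge c\gamma N+c_2\sum_id^2\phi_i^2\,\mathbb E\operatorname{Var}(\theta_{b(i)}\mid Y^{i-1})-3. \tag{S13}
$$

Take $K=\lceil N^{1/(1+4s)}\rceil$, so that $w\asymp K^{2s}$. Only the record of block $b$ carries information about $\theta_b$. Its two possible laws have relative entropy at most $C\gamma w$.

Suppose $\gamma w$ is below a sufficiently small constant. By Pinsker's inequality, the total variation distance between these laws is at most $1/2$. This distance equals $\mathbb E\big|\mathbb E[\theta_b\mid Y^N]\big|$, so each expected variance in Eq. (S13) is at least $1/2$. The loss is then at least $cKw\asymp NK^{-2s}$.

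Otherwise, $\gamma N\ge cN/w\asymp NK^{-2s}$. In both cases the loss is at least $cN^{(1+2s)/(1+4s)}$. Together with the bound $cN^{2/3}$, this completes the proof of Theorem 2. ∎

## Supplemental Material V: Stationary fading

We prove the four claims of Theorem 3 in turn.

*Prompt rate.* Use $\hat q_i=\mathbb E[q_i\mid Y^{i-1}]$ in Lemma S3. Then $\mathbb E[f_{\hat q_i}\cdot q_i]=\mathbb E\,r(\hat q_i)$, so the lemma matches Eq. (S12) up to $o(N)$. Stationarity and martingale convergence give $\mathbb E\,r(\hat q_i)\to\mathbb E\,r(\pi_\gamma)$.

*Deferred rate.* Fix $\gamma$ and a block length $L$. Leftover rounds receive the min-tradeoff function $f=0$. Within each block, let $\hat q_i$ be the honest conditional expectation of $q_i$ given all earlier $T_j$ in that block. The functions $f_{\hat q_i}$ define a forecaster on the key rounds in time order, since the other outcomes it needs are public. Put

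$$
F_b:=\sum_{i\in b\cap\mathcal K}f_{\hat q_i}(T_i),\qquad
G_b:=\frac{1-\gamma}{\gamma^L}\,\mathbb 1[\text{all of }b\text{ is tested}]\sum_{i\in b}f_{\hat q_i}(T_i).
$$

The quantity $G_b$ is public. Given any string $T^N$, the differences $G_b-F_b$ are independent, have mean zero, and are bounded in absolute value by a constant $C'$ depending on $\gamma$ and $L$. By Hoeffding's lemma [17], Eq. (S1) holds for $G=\sum_bG_b-C'^2\beta N$.

Take $\beta=\sqrt{\lambda/N}$. Corollary S1 gives an $\varepsilon$-secret rule with

$$
\liminf_N\frac{\mathbb E\ell}N\ge\frac{1-\gamma}L\sum_{j=0}^{L-1}\mathbb E\,r\big(\mathbb E[q_0\mid T_{-1},\dots,T_{-j}]\big).
$$

Letting $L\to\infty$ and then $\gamma\to0$ proves $\mathsf C_{\rm deferred}\ge\mathbb E\,r(\pi_1)$.

*Equality for BB84.* Since $\pi_1$ is the law of $T_0$ given its past, $\mathbb E\,r(\pi_1)=\ln2-\bar H$. Let Eve purify the Bell-diagonal state in which round $i$ is $\Phi^-$ if $T_i=1$ and $\Phi^+$ otherwise, with $T^N$ honestly distributed. This reproduces the record. As in Supplemental Material IV,

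$$
\mathbb EH_\Omega\le H(Z^N|E)=N\ln2-H(T^N).
$$

Equation (S9) gives $\mathsf C_{\rm deferred}\le\ln2-\bar H$.

*Strict separation.* The test choices are independent of the channel, so $\pi_\gamma=\mathbb E[\pi_1\mid Y_{-1},Y_{-2},\dots]$. Hence $\mathbb E\,r(\pi_\gamma)\le\mathbb E\,r(\pi_1)$. If the $T_i$ are not independent, $\pi_1$ is not constant, and strict convexity gives $\mathbb E\,r(\pi_1)>r(\mathbb Eq_0)>0$.

With probability $(1-\gamma)^j$, none of the last $j$ rounds is tested. On that event, $\pi_\gamma$ is an average of the conditional expectations of $q_0$ given the state of the chain at time $-j$. These converge uniformly to $\mathbb Eq_0$ as $j\to\infty$. Thus $\mathbb E\,r(\pi_\gamma)\to r(\mathbb Eq_0)$ as $\gamma\to0$.

For some $\gamma_0>0$, the prompt rate is therefore bounded away from $\mathbb E\,r(\pi_1)$ on $(0,\gamma_0)$. For $\gamma\ge\gamma_0$ it is at most $(1-\gamma_0)\mathbb E\,r(\pi_1)$. This proves $\mathsf C_{\rm prompt}<\mathsf C_{\rm deferred}$. ∎
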